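# The Complexity of Universal Coding in Order Structures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how hard it is to find the universal code for the antitone distributions over a partially ordered set with $n$ nodes. For trees it can be found to any accuracy in polynomial time. In general the problem is NP-hard. Unless 3SAT with $M$ clauses is solvable in time $\exp(O(M^{1-\delta}))$ for some $\delta>0$, no polynomial algorithm comes within $(\ln n)^{1-\varepsilon}$ of the minimax redundancy, although the fixed-length code comes within $\ln n$. Under the planted dense subgraph conjecture, no polynomial algorithm guarantees redundancy $(1-\varepsilon)\ln n$, even when redundancy $\varepsilon\ln n$ is attainable.**

***Index Terms*—Universal coding, minimax redundancy, partial orders, hardness of approximation.**

## I. Introduction

Consider a source whose alphabet is a partially ordered set $\Omega$ with $n$ elements, called *nodes*. All we know about its distribution $P$ is that it is *antitone*: $P(a)\ge P(b)$ whenever $a\le b$.

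The *universal code* minimizes the largest redundancy over this model, and the minimum is denoted $R_{\min}$. The *excess* of a code is its largest redundancy minus $R_{\min}$. The fixed-length code ignores the order and has redundancy, hence excess, at most $\ln n$. We ask how much better an efficient algorithm can do.

For a linear order, Ryabko, [1], found the universal code in closed form. Petersen and Topsøe, [2], gave an algorithm for co-trees, and Topsøe, [3], showed that for co-trees the universal code is a normalized isotone regression. In [3] it is also reported that Galois theory obstructs a finite exact calculation for trees, and efficient algorithms are judged to be out of reach both for trees and for general orders. Work on block codes, e.g. [4], concerns the linear order. We know of no earlier hardness result for the present problem. For other entropy optimization problems, cf. [5].

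Trees and general orders turn out to behave very differently. For trees, for all orders of bounded treewidth and for orders given by points in the plane, excess $\eta$ is attained in time polynomial in $n$ and $\ln(1/\eta)$, cf. Theorem 6.1. For general orders we prove three results, each valid for every fixed small $\varepsilon>0$.

- Attaining excess $n^{-\varepsilon}$ is NP-hard (Theorem 4.2).
- No polynomial algorithm attains excess $(\ln n)^{1-\varepsilon}$, or estimates $R_{\min}$ to this accuracy, assuming *Almost-ETH* (Theorem 4.1, the main result).
- No polynomial algorithm attains redundancy $(1-\varepsilon)\ln n$ on all orders with $R_{\min}\le\varepsilon\ln n$, assuming the *planted dense subgraph conjecture* (Theorem 5.1). Under this conjecture, the guarantee of the fixed-length code is asymptotically the best possible.

Almost-ETH says that for no $\delta>0$ can 3SAT with $M$ clauses be decided in deterministic time $\exp(O(M^{1-\delta}))$, cf. Manurangsi, [6, Hypothesis 3 and Lemma 4]. The original Exponential Time Hypothesis, which [6] reports as refuted, is not used. The planted conjecture is stated in Section V.

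Evaluating a given code is a knapsack problem over lower sets, a type of problem long known to be hard, [7]. This does not make it hard to find the best code. One exceptional lower set hardly affects $R_{\min}$, since a code can set aside some probability for it. A reduction must produce many such sets, spread evenly. We obtain them by secret sharing, following an idea from zero-knowledge proofs, [8], which Feige and Kilian, [9], used for the chromatic number. The use of large partial assignments comes from birthday repetition, [10], and the closest earlier reduction is that of [6] for densest subgraphs.

Sections II and III contain the tools, Sections IV and V the lower bounds, and Section VI the algorithm.

## II. Basics of universal coding in general orders

A *code* is a function $\kappa$ on $\Omega$ for which $q=\exp(-\kappa)$ is a probability distribution. Its *redundancy* $R(\kappa)$ is the supremum of the Kullback-Leibler divergence $D(P\|q)$ over antitone $P$. An algorithm receives the Hasse diagram of $\Omega$ and returns a code by listing positive rational probabilities $q(a)$.

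A *lower set* is a non-empty set which, along with any node, contains all smaller nodes. An antitone distribution is a mixture of the uniform distributions over its sets $\{P\ge c\}$, and these are lower sets. By convexity of divergence,

$$R(\kappa)=\max_L D(L\|q),\qquad D(L\|q)=\frac1{|L|}\sum_{a\in L}\ln\frac1{q(a)|L|},\tag{1}$$

with $L$ ranging over the lower sets. To bound $R_{\min}$ from above we may use any positive $q$ of total mass at most 1, as normalization can only decrease (1).

*Lemma 2.1:* Suppose that a random lower set always has $K$ nodes and contains $a$ with probability $p_a$. Then

$$R_{\min}\ge\frac1K\sum_{a\in\Omega}p_a\ln\frac1{p_a}.$$

*Proof:* Averaging in (1) gives $R(\kappa)\ge\sum_a(p_a/K)\kappa(a)-\ln K$. The sum is at least the entropy of the distribution $(p_a/K)$. ∎

Put $Z(\Omega)=\exp(R_{\min})$. Then $1\le Z(\Omega)\le n$.

*Lemma 2.2:* Let $\Omega$ be the disjoint union of mutually incomparable orders $\Omega_i$, and put $Z_i=Z(\Omega_i)$. Then $Z(\Omega)=\sum_iZ_i$. If a code $\kappa$ gives total probability $\pi_i$ to $\Omega_i$, then

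$$\pi_i\ge Z_i\exp(-R(\kappa)).\tag{2}$$

*Proof:* Restricting (1) to lower sets within $\Omega_i$ gives $R(\kappa)\ge\ln Z_i+\ln(1/\pi_i)$, which is (2). Summing, $Z(\Omega)\ge\sum_iZ_i$. For the converse, mix the optimal distributions for the $\Omega_i$ with weights proportional to $Z_i$. Lower sets within one $\Omega_i$ then have $D(L\|q)\le\ln\sum_jZ_j$, and the others follow by convexity. ∎

## III. Basics of masked cliques

We use Dinur's PCP theorem, [11], cf. [6, Theorem 6], in the following form, obtained by routine padding. There are constants $\gamma_0>0$ and $d$, and a polynomial-time map which takes a 3-CNF formula $\varphi$ with at most $M$ clauses to a formula $\varphi'$ with $M'$ clauses, $M\le M'\le M(\ln M)^{O(1)}$. Each clause of $\varphi'$ has three distinct variables, and each variable occurs in at most $d$ clauses. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise every assignment violates at least $\gamma_0M'$ clauses of $\varphi'$.

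We now mask $\varphi'$, calculating modulo 2. Write each variable as a sum of three *shares*, $x_v=x_{v,1}+x_{v,2}+x_{v,3}$. A clause $e$ on the variables $u,v,w$ holds exactly when $(x_u+\alpha)(x_v+\alpha')(x_w+\alpha'')=0$, for suitable constants. This product is the sum of the 27 terms

$$f_{e,s}=(x_{u,s_1}+\alpha)(x_{v,s_2}+\alpha')(x_{w,s_3}+\alpha''),\qquad s\in\{1,2,3\}^3.$$

For each clause, introduce a $27\times3$ array of *masks* $z_{e,s,j}$ and 30 *checks*, one for each row and one for each column:

$$\sum_jz_{e,s,j}=f_{e,s},\qquad\sum_sz_{e,s,j}=0.$$

Given the shares, these 30 checks can be met if and only if the clause holds.

There are $N=30M'$ checks, each reading at most 27 bits. Let $c_{ij}$ be the number of bits read by both of the checks $i\ne j$. Then $\sum_jc_{ij}\le C$ with $C=30d$. Put $\gamma=\gamma_0/30$ and fix an integer $k\ge108$ such that

$$A=2^k,\qquad B=\ln A\ge10C/\gamma.\tag{3}$$

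Give each check private, unconstrained bits so that it reads exactly $k+1$ bits. It then has $A$ solutions.

As in [12], let $\Gamma$ be the graph whose vertices are the pairs consisting of a check and one of its solutions. Two vertices are adjacent if their checks differ and their solutions agree on common bits. The *index set* of a clique is the set of its checks.

A set $I$ of checks is *discreet* if it contains at most two checks from each clause and reads at most two shares of each variable. All sets of one or two checks are discreet. Let $\beta(I)$ be the number of bits read by $I$.

*Lemma 3.1:* [Masked cliques].

- (i) If $\varphi$ is unsatisfiable, every clique of $\Gamma$ has at most $(1-\gamma)N$ vertices.
- (ii) If $I$ is discreet, exactly $2^{\beta(I)-|I|}$ cliques have index set $I$.
- (iii) If $\varphi$ is satisfiable, there is a random $N$-clique whose restriction to each discreet $I$ is uniformly distributed over the cliques with index set $I$.
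- (iv) If $m\to\infty$ and $m=o(N)$, a fraction at least $\exp(-O(1+m^3/N^2))$ of all sets of $2m$ checks is discreet.

*Proof:* A clique extends to an assignment of all bits, and each clause violated by this assignment has a failing check. This gives (i).

A discreet set involves at most two lines (rows or columns) of each array. Whatever the shares it reads, its checks are therefore $|I|$ independent linear equations in the masks it reads. This gives (ii).

For (iii), fix a satisfying assignment of $\varphi'$. Choose the shares uniformly subject to having these sums, then each array uniformly subject to its 30 checks, and the private bits uniformly. The shares read by $I$ are independent and uniform. Condition on all shares, and in each array select a row and a column whose checks are not in $I$. The entries outside these two lines are independent and uniform. A line belonging to $I$ consists of such entries and one more entry, which is fixed by the check for that line. So the masks read by $I$ are uniform among the solutions of the checks in $I$, and (iii) follows.

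For (iv), note that a set is discreet exactly when it contains none of $O(N)$ forbidden triples. Select each check independently with probability $p=4m/N$. By Harris' inequality, the selection is discreet with probability at least $(1-p^3)^{O(N)}=\exp(-O(m^3/N^2))$. It has fewer than $2m$ members with probability at most $e^{-m/2}$, which is negligible in comparison. The fraction of discreet sets is non-increasing in the size, and (iv) follows. ∎

The next inequality is a version for families of cliques of the inequality of Fisher and Ryan, [13]. For entropy proofs of this kind, cf. Chao and Yu, [14]. We use the theorem of Motzkin and Straus, [15]: if no clique has more than $\omega$ vertices, two independent vertices with a common distribution are adjacent with probability at most $1-1/\omega$.

*Lemma 3.2:* Suppose that no clique of a graph has more than $\omega$ vertices, where $\omega\ge2m$. Let $S$ be a non-empty family of $2m$-cliques, and $\partial S$ the family of their subsets of size $m$. Then

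$$|S|\le r(\omega)\,|\partial S|^2,\qquad r(\omega)=\binom{\omega}{2m}\Big/\binom{\omega}{m}^2.$$

*Proof:* List a uniformly chosen member of $S$ in uniformly random order as $X_1,\dots,X_{2m}$, and put $h_j=H(X_j|X_{<j})$.

Let $j<2m$. Given $X_{<j}$, the vertices $X_j$ and $X_{j+1}$ have the same distribution and are adjacent. They lie in the common neighbourhood of $X_{<j}$, whose cliques have at most $\omega-j+1$ vertices. By the Motzkin-Straus theorem and data processing,

$$h_j-h_{j+1}=I(X_j;X_{j+1}|X_{<j})\ge\ln\frac{\omega-j+1}{\omega-j}.$$

Thus $u_j=h_j-\ln(\omega-j+1)$ is non-increasing, and

$$\ln\frac{|S|}{\binom\omega{2m}}=\sum_{j\le2m}u_j\le2\sum_{j\le m}u_j\le2\ln\frac{|\partial S|}{\binom\omega m}.\qquad∎$$

For $2m\le\omega\le(1-\gamma)N$ we also have

$$\frac{r(\omega)}{r(N)}=\prod_{i=0}^{m-1}\frac{1-m/(\omega-i)}{1-m/(N-i)}\le\exp\Big(-\frac{\gamma m^2}N\Big).\tag{4}$$

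Indeed, $(1-x)/(1-y)\le e^{-(x-y)}$ for $0\le y\le x\le1$ with $y<1$, and here $x-y\ge\gamma m/N$.

## IV. Universal coding from satisfiability

Let $V$ be a family of cliques in a graph, $T$ a family of larger cliques, and $W,w$ positive integers. The associated *clique order* has three layers:

- a chain of $W$ nodes, the *base*;
- for each member of $V$, a chain of $w$ *middle nodes* above the base;
- for each member of $T$, one *top node*, placed above the chains of all members of $V$ that it contains.

An $N$-clique determines a lower set, consisting of the base and the nodes which belong to its subcliques. In this section, $M$ is assumed sufficiently large.

*Theorem 4.1:* Let $0<\varepsilon<1$. Suppose that a deterministic polynomial-time algorithm does one of the following for every $\Omega$:

- (a) it estimates $R_{\min}$ to within $(\ln n)^{1-\varepsilon}$;
- (b) it finds a code with excess at most $(\ln n)^{1-\varepsilon}$.

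Then 3SAT with $M$ clauses can be decided in time $\exp(O(M^{1-\varepsilon/3}))$. In particular, under Almost-ETH there is no such algorithm.

*Proof:* Put $\delta=\varepsilon/2$, $m=\lfloor N^{1-\delta}\rfloor$ and $g=\gamma m^2/N$. Note that $\ln N=o(g)$ and $g=o(m)$.

By Lemma 3.1(iv) and the pigeonhole principle, there is a family $\mathcal I$ of discreet $2m$-sets with a common value $\beta$ of $\beta(I)$ such that

$$J=|\mathcal I|\ge\binom N{2m}e^{-\xi},\qquad\xi=O(m^3/N^2+\ln N)=o(g).$$

We find it by enumeration. Let $T$ consist of the cliques of $\Gamma$ with index set in $\mathcal I$. By Lemma 3.1(ii), $|T|=Je^\rho$ with $\rho=(\beta-2m)\ln2$. Each check has at least $k-26$ private bits and $k\ge108$, so

$$\tfrac32mB\le\rho\le2mB.$$

Let $V$ consist of all $m$-cliques and put $b=\binom Nm$. Then $|V|\le be^{mB}\le be^{2\rho/3}$. Since $\binom N{2m}\ge2^mb$, we have $J\ge Nb$. Take $w=\lceil J/(Nb)\rceil$ and $W=wb$, so that

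$$J/N\le W\le2J/N.$$

Let $\Omega$ be the resulting clique order. It is constructed in time $\exp(O(m\ln N))$.

Assume first that $\varphi$ is satisfiable. The random clique of Lemma 3.1(iii) determines a lower set with $J+2W$ nodes, which contains each top node with probability $e^{-\rho}$. By Lemma 2.1, and since $\rho=o(N)$,

$$R_{\min}\ge\frac{J\rho}{J+2W}\ge\rho-1.\tag{5}$$

Then assume that $\varphi$ is unsatisfiable. Let $q$ give mass $1/3$ to each layer. On the middle and top layers it is uniform. At the $j$th node of the base it is $1/(3jH)$, where $H=\sum_{j\le W}1/j\le N$.

Consider a lower set $L$. Each of its base nodes has a term at most $\ln(3N)$ in the average (1), so $D(L\|q)\le\ln(3N)$ if $L$ lies within the base. Otherwise $|L|\ge W$, and each middle node has a term at most $\ln(3|V|/b)\le\ln3+2\rho/3$. Let $S$ be the set of top nodes in $L$ and put $\theta=|S|/|L|$. Then

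$$D(L\|q)\le\ln(3N)+(1-\theta)\tfrac23\rho+\theta\Big(\rho+\ln\frac J{|L|}\Big).\tag{6}$$

If $\theta\le1/2$, this is at most $\ln(3N^2)+5\rho/6$, since $J/|L|\le N$.

If $\theta>1/2$, then $|S|>w|\partial S|$, because $L$ contains the chains of all members of $\partial S$. Apply Lemma 3.2 with $\omega=\lfloor(1-\gamma)N\rfloor$. We get $|S|<r(\omega)|S|^2/w^2$. By (4), $r(\omega)\le Je^{\xi-g}/b^2$. Hence

$$|L|\ge|S|>\frac{w^2}{r(\omega)}\ge\frac{W^2e^{g-\xi}}J\ge\frac{Je^{g-\xi}}{N^2}\ge Je^{3g/4}.$$

Now (6) is at most $\ln(3N)+\max(2\rho/3,\ \rho-3g/4)$. Collecting the cases,

$$R_{\min}\le\rho-g/2.\tag{7}$$

The number $e^\rho$ is a power of 2. By Lemma 2.2, taking disjoint copies of $\Omega$ raises $\rho$ in (5) and (7) to a value $\rho_0$ depending only on $M$. Thus every $\varphi$ with at most $M$ clauses is mapped, in time $\exp(M^{1-\delta+o(1)})$, to an order with

$$R_{\min}\ge\rho_0-1\ \text{ if $\varphi$ is satisfiable},\qquad R_{\min}\le\rho_0-1-g_0\ \text{ if not},\tag{8}$$

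where $g_0=\gamma M^{1-\varepsilon}/3$. For orders of size $n\le\exp(M^{1-\delta+o(1)})$ we have $(\ln n)^{1-\varepsilon}=o(g_0)$. So an algorithm as in (a) decides $\varphi$ within the time stated.

For (b) we use self-reduction, in the manner of Selman, [16]. Put $t=\lfloor e^{g_0}\rfloor$. Given $t$ formulas, apply the algorithm to the disjoint union of their orders, which still has size at most $\exp(M^{1-\delta+o(1)})$. Discard a formula whose order receives the least total probability.

We claim that if one of the $t$ formulas is satisfiable, then a satisfiable formula remains. This is clear if two are satisfiable. If only the $i$th is, then $\sum_jZ_j\le2Z_i$ by (8). By (2), its order receives probability at least $\frac12e^{-o(g_0)}>1/t$, so it is not discarded.

Now start with a list containing only the formula to be decided. For each variable in turn, replace every listed formula by the two obtained by fixing that variable with a unit clause. Then use the discarding step until at most $t$ formulas remain. The list contains a satisfiable formula exactly when the original is satisfiable, and at the end all variables are fixed. The formulas have at most $4M$ clauses and there are $O(Mt)$ discarding steps. The total time is $\exp(M^{1-\delta+o(1)})$. ∎

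Polynomial-size clique orders also give a gap, but a much smaller one, and the weights of the layers must be tuned with care.

*Theorem 4.2:* For every $\varepsilon>0$, it is NP-hard to estimate $R_{\min}$ to within $n^{-\varepsilon}$, and NP-hard to find a code with excess at most $n^{-\varepsilon}$.

*Proof:* Take $t=N^6$ disjoint copies of $\Gamma$, and let $V$ be the set of their vertices and $T$ the set of their edges. Put $w=N^4$, $E=\binom N2$ and $\lambda=\ln(tA)$. Choose an integer $W$ with

$$0\le W-\frac{Nw+E(B+1)}{\lambda-1}\le2.$$

Let $\Omega$ be the clique order, and define

$$K=W+Nw+E,\qquad\rho=\frac{Nw\lambda+E(\lambda+B)}K,\qquad\eta=\lambda-\rho-1.$$

Then $K\eta=W(\lambda-1)-Nw-E(B+1)$. Therefore

$$0\le\eta\le2\lambda/K,\qquad K\le W\lambda,\qquad Nw\le K\le2Nw.$$

If $\varphi$ is satisfiable, choose a copy of $\Gamma$ uniformly and take the random clique of Lemma 3.1(iii) in it. The lower set has $K$ nodes. It contains a given middle node with probability $1/(tA)$, and a given edge between checks $i$ and $j$ with probability $2^{c_{ij}}/(tA^2)$. By Lemma 2.1,

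$$R_{\min}\ge\rho-CN/K.\tag{9}$$

Assume that $\varphi$ is unsatisfiable. Let $q$ be $1/K$ on base nodes, $1/(KtA)$ on middle nodes and $1/(KtA^2)$ on top nodes. Its total mass is at most 1. A lower set within the base has $D(L\|q)\le\ln K\le\rho-1$.

Any other lower set $L$ contains the base. Let it contain $s$ complete middle chains and $y$ top nodes, and put $\Delta=|L|-K$. With $\psi(u)=u\ln u-u+1$, substitution in (1) gives

$$|L|\big(D(L\|q)-\rho\big)=\eta\Delta+B(y-E)-K\psi(|L|/K).\tag{10}$$

Suppose first that $|\Delta|<w/2$. Then $sw\le Nw+E+\Delta<(N+1)w$, so $s\le N$. By Lemma 3.1(i) and Turán's theorem,

$$y\le\frac{N^2}2\Big(1-\frac1{(1-\gamma)N}\Big)\le E-\frac{\gamma N}2.$$

Since $\psi\ge0$, it follows from (3) that the right side of (10) is at most $1-5CN\le-4CN$. As $|L|\le2K$, we get $D(L\|q)\le\rho-2CN/K$.

Suppose next that $|\Delta|\ge w/2$. All degrees are below $NA$, so $y\le sNA\le|L|NA/w$. Also $|\Delta|/|L|\le\lambda$, since $|L|\ge W$. The inequality $\psi(u)\ge(u-1)^2/(2\max(1,u))$ gives

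$$\frac{K\psi(|L|/K)}{|L|}\ge\frac12\Big(\frac{|\Delta|}{K+|\Delta|}\Big)^2\ge\frac1{50N^2}.$$

Hence, by (10),

$$D(L\|q)-\rho\le\frac{2\lambda^2}K+\frac{BNA}w-\frac1{50N^2}\le-\frac{2CN}K.$$

We conclude that $R_{\min}\le\rho-2CN/K$. This differs from (9) by $CN/K\ge1/n$, and $n=O(N^{11})$.

Finally, let $\Omega'$ consist of $c$ disjoint copies of $\Omega$ and $c$ isolated nodes. Choose $c$, polynomial in $n$, so that $\zeta=|\Omega'|^{-\varepsilon}\le n^{-3}$. With $Z=Z(\Omega)$ we have $Z(\Omega')=c(Z+1)$. So an estimate of $R_{\min}$ for $\Omega'$ to within $\zeta$ decides $\varphi$.

If instead a code for $\Omega'$ has excess at most $\zeta$, let $\pi$ be its total probability on the isolated nodes. By (2), $\pi\ge e^{-\zeta}/(Z+1)$ and $1-\pi\ge e^{-\zeta}Z/(Z+1)$. Thus $1/\pi=(Z+1)(1+O(\zeta n))$. This determines $\ln Z$ to within $O(n^{-2})$, and again decides $\varphi$. ∎

## V. Universal coding from planted subgraphs

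Fix an integer $h\ge3$. For a large integer $N$, put $u=N^{1/h}$. We consider two random graphs on $N$ vertices.

- In the *null graph*, each pair is an edge independently with probability $u/N$.
- In the *planted graph*, each vertex joins a set $Y$ independently with probability $u/N$. Pairs within $Y$ are then edges with probability $u^{-1+1/(2h)}$ and other pairs with probability $u/N$, all independently.

The case of the planted dense subgraph conjecture that we need is this: *for no fixed $h\ge3$ does a randomized polynomial-time test distinguish the two graphs with error probabilities tending to zero.* These parameters lie strictly on the hard side of the log-density threshold of Bhaskara et al., [17]. Dhawan, Mao and Wein, [18, Theorem 2.2], prove that tests given by polynomials of degree $N^{o(1)}$ fail there.

*Theorem 5.1:* Assume the planted dense subgraph conjecture and let $0<\varepsilon<1/2$. No polynomial-time algorithm, deterministic or randomized with success probability $2/3$, finds a code with

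$$R(\kappa)\le(1-\varepsilon)\ln n$$

for every $\Omega$ with $R_{\min}\le\varepsilon\ln n$.

In other words, if the conjecture holds, *an order may admit a very good code and yet no efficient algorithm can make noticeable use of the order*. In particular, the conjecture excludes both redundancy $O(R_{\min})$ and excess $c\ln n$ for every $c<1$.

*Proof:* Take $h=\lceil12/\varepsilon\rceil$. Given a graph, we form an order with layers $V_0,\dots,V_{h+1}$. The layer $V_h$ is the vertex set and $V_{h+1}$ is the edge set, each edge lying above its two endpoints. For $i<h$, the layer $V_i$ has $\lceil u^i\rceil$ nodes. For $1\le i\le h$, place each node of $V_i$ above $\ell=h(h^2+2)$ nodes drawn independently and uniformly from $V_{i-1}$.

Call the edges within $Y$ *planted* and all others *ordinary*. In the null graph every edge is ordinary. For both graphs, the following hold with probability tending to 1:

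- (E1) For $2\le i\le h$, every set of $s\le u^{i-2}$ nodes of $V_i$ has at least $h^2s$ lower neighbours in $V_{i-1}$.
- (E2) Every set of $s$ vertices, $1\le s\le u^{h-2}$, spans fewer than $2hs$ ordinary edges.

Indeed, for given $i$ and $s$, a union bound shows that (E1) fails with probability at most

$$N^sN^{h^2s}(h^2/u)^{\ell s}=(h^{2\ell}/N)^s.$$

Similarly, (E2) fails for a given $s$ with probability at most $N^s(su/N)^{2hs}\le N^{-s}$.

By Chernoff bounds we may also assume that there are at most $u^{h+1}$ edges, so that $u^h\le n\le u^{h+2}$. In the planted graph we may assume that $u/2\le|Y|\le2u$, and that the number $e(Y)\le2u^2$ of planted edges is at least $|Y|u^{1/(3h)}$.

We first show that the planted graph gives $R_{\min}\le\varepsilon\ln n$. Let $q$ spread mass $1/(h+3)$ uniformly over each of the following sets: the layers $V_0,\dots,V_h$, the ordinary edges and the planted edges. Given a lower set $L$, let $j\ge0$ be the integer with $u^{j-1}<|L|\le u^j$.

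Up to an additive $\ln(2h+6)$, the term in (1) of a planted edge is at most $2\ln u$. That of any other node of $V_i$ is at most $\ln(u^i/|L|)$, which is at most $3\ln u$ when $i\le j+2$. Nodes of higher layers exist only if $j\le h-2$. In that case (E1) gives $|L\cap V_i|\le|L|/h^2$ for $j+2\le i\le h$. By (E2), $L$ then contains at most $2|L|/h$ ordinary edges. So the remaining nodes make up a fraction at most $3/h$ of $L$, and their terms are at most $(h+1)\ln u$. For large $N$,

$$R_{\min}\le\ln(2h+6)+3\ln u+\frac{3(h+1)}h\ln u\le8\ln u\le\varepsilon\ln n.$$

Suppose now that an algorithm returns a code with $R(\kappa)\le(1-\varepsilon)\ln n$ for this order. Let $L^*$ be the lower set generated by the planted edges. Only $O(|Y|)$ nodes lie below these edges, so $|L^*|=(1+o(1))e(Y)\le u^3$. Apply (1) to $L^*$ and use $\kappa\ge0$. The average of $\kappa$ over the planted edges is then at most

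$$(1+o(1))\big((1-\varepsilon)(h+2)+3\big)\ln u\le(1-\varepsilon/2)\,h\ln u.$$

Let $F$ be the set of edges with $\kappa\le(h-3)\ln u$. By Markov's inequality and the choice of $h$, $F$ contains a fraction at least $\varepsilon/4$ of the planted edges. This is more than $4h|Y|$ edges, so $F$ has a non-empty subgraph of minimum degree at least $4h$.

For the null graph, no code can have this property. Indeed, $|F|\le u^{h-3}$ because the probabilities sum to 1. So $F$ touches at most $u^{h-2}$ vertices, and (E2) excludes such a subgraph.

The property is tested in polynomial time by repeatedly deleting vertices of degree below $4h$. Run the algorithm $\lceil\ln N\rceil$ times and answer "planted" if some run returns a code with the property. Both error probabilities tend to zero, contrary to the conjecture. ∎

## VI. Algorithmic aspects

By (1), what an algorithm needs is the ability to compute

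$$M_s(y)=\max\Big\{\sum_{a\in L}y(a):L\text{ a lower set},\ |L|=s\Big\}$$

for real functions $y$ on $\Omega$ and $1\le s\le n$. This is possible by dynamic programming for trees, [7], and for two-dimensional orders, [19].

*Theorem 6.1:* Suppose that the Hasse diagram of $\Omega$ has treewidth at most a fixed constant, or that $\Omega$ is given as a set of points in the plane with the product order. Then, for $0<\eta<1$, a code with excess at most $\eta$ and an estimate of $R_{\min}$ to within $\eta$ can be found in time polynomial in the input size and $\ln(1/\eta)$.

*Proof:* In the first case, compute a tree decomposition of bounded width, [20]. Being a lower set is a condition on each edge of the Hasse diagram separately. So $M_s(y)$ is found by dynamic programming, recording the intersection of $L$ with the current bag and the number of nodes chosen so far.

In the second case, lower sets are cut out by non-increasing staircases. Scan the points column by column, recording the height of the staircase and the number of nodes chosen so far.

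In both cases we can evaluate, to any accuracy in polynomial time, the function

$$G(y)=\max_{1\le s\le n}\Big(\frac{M_s(y)}s-\ln s\Big)+\ln\sum_ae^{-y(a)}.$$

It is convex, and by (1) it is the redundancy of the code $y+\ln\sum_ae^{-y(a)}$. Taking $L=\Omega$ in (1) shows that the non-negative lengths of the universal code sum to at most $2n\ln n$. So $G$ attains its minimum $R_{\min}$ in the box $[0,2n^2]^\Omega$.

A convex function which can be evaluated in this way can be minimized over a box to within $\eta/2$, in time polynomial in the data and $\ln(1/\eta)$, by the ellipsoid method, [21, Section 4.3]. Rounding the resulting probabilities to relative accuracy $\eta/8$ and normalizing completes the proof. ∎

The Galois obstruction reported in [3] concerns exact calculation and is consistent with this theorem.

## VII. Conclusions

The boundary of tractability for universal coding lies beyond trees. Polynomial algorithms reach any accuracy for bounded treewidth and for points in the plane. For general orders the problem is NP-hard, so unless P = NP there is no polynomial-time extension of the passage from isotone regression to the universal code, found in [3] for co-trees. Under Almost-ETH the excess of efficient codes cannot be brought below $(\ln n)^{1-\varepsilon}$. Under the planted dense subgraph conjecture it cannot be brought below $(1-\varepsilon)\ln n$.

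The last two statements depend on their hypotheses. From P ≠ NP alone we have only excluded accuracy $n^{-\varepsilon}$. Theorem 5.1 concerns finding a code, not estimating $R_{\min}$, and we leave open whether its conclusion follows from a worst-case assumption.
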